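# APPROXIMATING THE FEASIBLE SET OF A GRADED MANPOWER SYSTEM AND THE OPTIMAL COSTS ON ITS RELATIVE INTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a graded manpower system that must obey polyhedral staff restrictions forever and, more generally, any discrete time system whose admissible transitions form a bounded polytope. No controllability, stabilizability or interior equilibrium is assumed. There are four results. (i) Every feasible plan is a pointwise limit of feasible plans that obey linear recurrences. (ii) For rational data, the set of feasible starting points can be computed to any prescribed Hausdorff accuracy. (iii) For rational data and a rational start in the relative interior of that set, the minimum discounted cost and the minimum long run average cost can each be computed to any accuracy, together with an exactly feasible, nearly optimal plan. (iv) The conjecture of Grinold and Stanford that the average cost is constant on the relative interior is false. We prove that the algorithms terminate but give no bound on their running time.

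## INTRODUCTION

In the model of Grinold and Stanford [8], which builds on Bartholomew [2], row vectors $x(t)\ge0$ and $u(t)\ge0$ give the staff and the new appointments in $n$ ranks. After the growth factor is divided out, the constraints read

$$x(t+1)=x(t)Q+u(t),\qquad x(t)f=1,\qquad x(t)\in C\triangleq\{y\mid yA\ge0\},\tag{1}$$

where $Q\ge0$ and $f>0$. Eliminating $u(t)$ gives

$$(x(t),x(t+1))\in\Gamma,\qquad t=0,1,2,\dots,\tag{2}$$

with $\Gamma$ a bounded polytope. Until Section V, $\Gamma$ is an *arbitrary* nonempty bounded polytope. Our results therefore cover every linear control system whose state and control are confined to a bounded polytope.

A sequence satisfying (2) is a *plan*. Let $C^t$ be the polytope of states from which $t$ transitions are possible. By compactness, $C^\infty\triangleq\bigcap_tC^t$ is the set of starting points of plans. Linear appointment costs can be absorbed into a staff cost vector $g$, up to a term depending only on $x(0)$. For $0<\alpha<1$ define

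$$W(x)\triangleq\inf\sum_{t\ge0}\alpha^tx(t)g,\qquad V(x)\triangleq\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}x(t)g,$$

the infima being over plans that start at $x$.

Grinold and Stanford gave one necessary and one sufficient test for $x\in C^\infty$, lower bounds for $W$ and $V$, and a linear appointment rule that may leave $C$. They conjectured that $V$ is constant on the relative interior $\operatorname{ri}C^\infty$. They also observed that using such a result would require a description of $C^\infty$ and of an optimal policy. We refute the conjecture, and we supply both descriptions to any desired accuracy.

Bertsekas [3] showed that $C^t$ converges to $C^\infty$. The difficulty is to know when to stop, and for this one needs inner approximations. Gutman and Cwikel [9] obtain them for controllable systems with an equilibrium interior to the constraints. Liu and Ozay [11] need an invariant set interior to one of its backward reachable sets. Rungger and Tabuada [13] assume controllability and slightly relax or tighten the constraints, which in general can change $C^\infty$ by a large amount. Exact membership in $C^\infty$ is at least as hard as the positivity problem for linear recurrences [1]. Average costs that depend on the start are studied through infinite dimensional linear programs in [4].

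The closest structural result is due to Karimov, Ouaknine and Worrell [10]. They show that a polyhedral relation with an infinite run has *some* exponential polynomial run. For bounded $\Gamma$ an equilibrium already serves. We must instead approximate *every* plan, together with its long run mean.

Section I finds the rate at which each slack variable decays. It removes exponential rates one at a time, as [10] does, by a form of facial reduction [5]. Positivity in polynomial modules is also studied in [6]. Section II contains the main new step, a rank argument that evaluates the boundary term at infinity in linear programming duality. Section III proves the approximation theorem, and Section IV gives the algorithms. Section V settles the conjecture and can be read first.

We use the following notation. Translate $\Gamma$ into the nonnegative orthant and write it as $xB+x'B'+w=b$, $w\ge0$. Identify a plan with the column vectors $a(t)=(1,x(t),w(t))\in\mathbb R^m$. The constant coordinate $a_0$ is the *size*. With the shift $(zy)(t)=y(t+1)$, the homogenized equations and the constancy of the size become

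$$H(z)y=0,\qquad H(z)=H_0+zH_1.\tag{3}$$

A *solution* is a sequence of any sign satisfying (3). Since $\Gamma$ is bounded, the nonzero nonnegative solutions are exactly the positive multiples of plans.

An *LRS* (linear recurrence sequence) is a sequence annihilated by a nonzero polynomial in $z$. Apart from finitely many terms it is a sum of terms $ct^l\zeta^t$. A real vector LRS is *tame* if each coordinate is either eventually zero, or eventually lies between two positive multiples of some $t^k\rho^t$, with $k\ge0$ an integer and $\rho>0$. Sums of tame sequences are tame. In a tame plan of (1), appointments follow a stationary linear rule with finite memory.

The transform of $y$ is $\hat y(\zeta)\triangleq\sum_{t\ge0}y(t)\zeta^{-t-1}$. For a polynomial $r$, the transform of $r(z)y$ differs from $r(\zeta)\hat y(\zeta)$ by a polynomial. The letters $K$, $D$ and $\theta\in(0,1)$ denote constants that may change from line to line. We often use Stiemke's theorem: over any ordered field, a subspace of coordinate space contains a strictly positive vector if and only if its annihilator contains no nonzero nonnegative vector.

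## I. RATES OF DECAY OF THE SLACK VARIABLES

This section sorts the coordinates of a plan by size and constructs LRS solutions of matching size.

A *relation* is an identity $r(z)y=0$, with $r$ a polynomial row, that holds for all solutions. A *rational solution* is a vector $v$ of rational functions with $H(z)v(z)=0$. It gives the solution $v(\zeta)\zeta^t$ whenever $\zeta$ is not a pole. A rational row annihilating all rational solutions is a rational combination of the rows of $H$. It therefore gives a relation after multiplication by a polynomial, which we may take to be a square.

For $|\omega|=1$ put $\eta_\omega\triangleq1-z/\omega$, and put $\eta\triangleq\eta_1$. Negative powers act by tail sums when these converge absolutely: $(\eta_\omega^{-1}y)(t)=\sum_{r\ge t}\omega^{t-r}y(r)$.

Suppose weights $k_i\in\mathbb Z\cup\{-\infty\}$ are given on a set $U$ of coordinates. They split $U$ into

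$$P=\{k_i\ge0\},\qquad N=\{-\infty<k_i<0\},\qquad R=\{k_i=-\infty\}.$$

A complex rational solution $v$ is *admissible at* $\omega$ if $v_R=0$ and $\eta_\omega^{k_i}v_i$ is regular at $\omega$ for each $i\in P\cup N$. The values of these functions at $\omega$ form its *leading vector*. Let $L_\omega$ be the space of leading vectors.

**Lemma 1:**

(i) If $\beta$ annihilates $L_\omega$, there are polynomials $r_i$ and integers $j,l\ge0$ giving a relation

$$\eta_\omega^{\,j}\Big[\sum_{P\cup N}(\beta_i+\eta_\omega r_i(z))\,\eta_\omega^{k_i}y_i+\sum_Rr_i(z)\eta_\omega^{-l}y_i\Big]=0.\tag{1}$$

(ii) Let $y$ be a solution with $y_U=O(t^D\rho^t)$, $\rho>0$. Some solution agreeing with $y$ on $U$ is $O(t^{D'}\rho^t)$ in all coordinates. It can be chosen to be an LRS if $y_U$ is an LRS, and eventually zero if $y_U$ is eventually zero.

**Proof:**

(i) A subspace over $\mathbb C(z)$ has a basis that is regular and linearly independent at $\omega$. Hence the values at $\omega$ of its regular members form a space of the same dimension. Apply this to $\{(\eta_\omega^{k_i}v_i)_{P\cup N}\mid Hv=0,\ v_R=0\}$ and to its annihilator. A dimension count shows that $\beta$ is the value at $\omega$ of a regular row $\beta(z)$ in the annihilator. Thus $\sum\beta_i(z)\eta_\omega^{k_i}v_i$ is a fixed rational combination of the coordinates $v_R$, for all rational solutions $v$. Multiplying by a suitable polynomial $\eta_\omega^jq(z)$ with $q(\omega)=1$ gives (1).

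(ii) Put the columns of $H$ outside $U$ in Smith form. The equations for the missing coordinates are solvable, and they reduce to scalar equations $q(z)w=b$ with $b=O(t^D\rho^t)$. Invert each factor $z-\zeta$ of $q$ by forward recursion if $|\zeta|\le\rho$, and by $w(t)=-\sum_{r\ge t}\zeta^{t-r-1}b(r)$ otherwise. In the eventually zero case use the second formula for every $\zeta\ne0$. Finally take real parts. $\|$

We say that a scalar sequence $y$ has *order* $k$ if

$$\sum_{t\le T}|y(t)|=O(T^{k+1})\quad(k\ge0),\qquad\qquad\sum_t(1+t)^{-k-1}|y(t)|<\infty\quad(k<0).$$

It has order $-\infty$ if $y(t)=O(\theta^t)$.

**Lemma 2:**

Given $U$ and an integer $d\ge0$, there are weights $k_i\le d$ on $U$ with the following properties.

(i) If $y$ is a solution with $0\le y_U(t)=O(t^d)$, then $y_i$ has order $k_i$ for each $i\in U$.

(ii) There is an LRS solution $p$ of polynomial growth that vanishes on $N\cup R$. For $i\in P$, $p_i$ is a polynomial of degree $k_i$ with positive leading coefficient.

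(iii) For small $\varepsilon>0$ there are LRS solutions $q^\varepsilon$ that vanish on $R$ and satisfy

$$q_i^\varepsilon(t)=\varepsilon^{-k_i}(\gamma_i+O(\varepsilon))(1-\varepsilon)^t,\qquad\gamma_i>0,\quad i\in N.$$

They are $O((1+t)^{k_i})$ on $P$ and $O((1+t)^D)$ outside $U$. All bounds are uniform in $t$ and $\varepsilon$.

**Proof:**

Begin with all $k_i=d$, so that (i) holds. We repeatedly apply the first available reduction from the following list. Each preserves (i). Below, $y$ is any solution as in (i).

*First reduction.* Consider the solutions $p$ with $(z-1)^{k_i+1}p_i=0$ on $P$ and $p_i=0$ on $N\cup R$. Suppose none has $(z-1)^{k_i}p_i>0$ throughout $P$. By Stiemke's theorem, some nonzero $\beta\ge0$ has $\sum_P\beta_i(z-1)^{k_i}p_i=0$ for all of them.

Solutions are exactly the real linear functionals on the module $\mathbb R[z]^m/(\text{rows of }H)$. An element killed by every functional that kills a submodule belongs to that submodule. Hence there is a relation

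$$\sum_P\beta_i(z-1)^{k_i}y_i=\sum_Pr_i(z)(z-1)^{k_i+1}y_i+\sum_{N\cup R}r_i(z)y_i.$$

Transform it at $\zeta=1+\varepsilon$. The right side is bounded by (i), so $\sum_P\beta_i\varepsilon^{k_i}\hat y_i(1+\varepsilon)=O(1)$. All terms are nonnegative. Taking $\varepsilon=1/T$ shows that $y_i$ has order $k_i-1$ whenever $\beta_i>0$. Lower these weights by one.

*Second reduction.* Order $\mathbb R(z)$ by the sign just to the left of 1. Suppose no rational solution with $v_R=0$ is strictly positive on $N$. Stiemke's theorem gives a nonempty $N'\subseteq N$ and a relation

$$\sum_{N'}\eta^{j_i}r_i(z)b_i=e,\qquad j_i\ge0,\quad r_i(1)>0.\tag{2}$$

Here $b_i=y_i$ is nonnegative and summable, and $e$ is formed from $y_R$ and has order $-\infty$. Applying $\eta^{-1}$ gives, for suitable polynomials $\tilde r_i$,

$$\sum_{j_i=0}r_i(1)\,\eta^{-1}b_i=\eta^{-1}e+\sum_{N'}\tilde r_i(z)b_i.\tag{3}$$

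So $\eta^{-1}b_i$ is summable when $j_i=0$. Replace these $b_i$ and $e$ by their tail sums, and lower each positive $j_i$ by one. This preserves (2) and the inequalities $b_i\ge y_i$.

After finitely many repetitions all $j_i$ vanish. The left side $Y$ of (3) is then nonincreasing and satisfies $Y(t)\le K(Y(t)-Y(t+D))+K\theta^t$. Hence $Y$ decays exponentially. Set $k_i=-\infty$ on $N'$.

*Third reduction.* Suppose no real vector in $L_1$ is strictly positive on $N$. Then some nonzero $\beta\ge0$ supported on $N$ annihilates $L_1$. Put $b_i=\eta^{k_i}y_i$. By (i), $\varepsilon\hat b_i(1+\varepsilon)$ is $O(1)$ on $P$ and $o(1)$ on $N$.

The bracket in (1), with $\omega=1$, is a polynomial in $t$. Its transform at $1+\varepsilon$ is $\sum_N\beta_i\hat b_i(1+\varepsilon)+O(1)=o(1/\varepsilon)$, so the polynomial is zero. Therefore $\sum_N\beta_i\hat b_i(1+\varepsilon)$ is bounded. When $\beta_i>0$, the nonnegative sequence $b_i$ is thus summable, which says that $y_i$ has order $k_i-1$. Lower these weights by one.

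*Termination.* The first two reductions occur finitely often. In an infinite run, $P,N,R$ are therefore eventually fixed, and some rational solution $v$ with $v_R=0$ is strictly positive on $N$. Multiply $v$ by a power of $\eta$ to make it admissible at 1. Its leading vector is nonnegative on $N$, so it vanishes on the support of the next $\beta$. Thus $v$ stays admissible after every reduction. This is impossible, since each $v_i$, $i\in N$, has a zero of finite order.

At termination, (ii) follows from the failure of the first reduction and Lemma 1(ii). Failure of the third gives a real admissible $v$ whose leading vector is positive on $N$. Let $q^\varepsilon(t)$ be $v(1-\varepsilon)(1-\varepsilon)^t$ minus its principal part at $\varepsilon=0$. Each Laurent coefficient is a polynomial solution, so $q^\varepsilon$ is an LRS solution. In a coordinate with a pole of order at most $k$, Taylor's theorem bounds it by $K(1+t)^k$. This proves (iii). $\|$

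We shall need an effective form of this lemma. Let $H$ be rational, let $U$ contain all coordinates, and let $d=0$. The reductions are found by linear algebra and linear programming over $\mathbb Q$ or $\mathbb Q(z)$. Plans have a known common bound, and each reduction turns explicit bounds into explicit bounds. Consequently:

(4) *The weights are computable. For each $i$ and each integer $0\le l\le-k_i$, so is a bound on $\eta^{-l}a_i(t)$ valid for all plans $a$ and all $t$.*

To apply Lemma 2 *at rate* $\rho$ means to replace $y(t)$ by $\rho^{-t}y(t)$ and $H(z)$ by $H(\rho z)$.

**Lemma 3:**

Let $a$ be a plan. There are rates $1=\rho_1>\dots>\rho_J>0$ and sets $U_1\supset\dots\supset U_{J+1}\triangleq Z$, with $U_1$ containing all coordinates, such that the following hold.

(i) Lemma 2 at rate $\rho_\nu$, with a suitable $d_\nu$, splits $U_\nu$ into $P_\nu$, $N_\nu$ and $R_\nu=U_{\nu+1}$. Moreover $a_{U_\nu}=O(t^{d_\nu}\rho_\nu^t)$, $d_1=0$, and $a_Z$ is eventually zero.

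(ii) We have $a=a^0+a^1+\dots+a^J$. For $\nu\ge1$, $a^\nu$ is a solution on all of $\mathbb Z$ that vanishes on $U_{\nu+1}$ and is $O((1+|t|)^D\rho_\nu^t)$. The term $a^0$ is an LRS solution equal to $a$ on $Z$. For $i\in P_\nu\cup N_\nu$, both $a_i^0$ and $a_i^\nu-a_i$ are $O(\theta^t\rho_\nu^t)$ as $t\to+\infty$.

**Proof:**

(i) The first step is possible because $a$ is bounded. Suppose $U=U_{\nu+1}$ is nonempty, and let $\rho=\max_U\limsup_ta_i(t)^{1/t}<\rho_\nu$. Order $\mathbb R(z)$ by the sign just to the right of $\rho$. Stiemke's theorem leaves two cases.

In the first case some rational solution has $v_U\ge0$ and $v_U\ne0$. Choose $\rho_{\nu+1}$ slightly above $\rho$, and $d_{\nu+1}=0$. Lemma 2(i), applied to $v(\rho_{\nu+1})\rho_{\nu+1}^t$, shows that $R_{\nu+1}\ne U$.

In the second case there is a relation $\sum_Ur_i(z)a_i=0$ with every $r_i$ positive just to the right of $\rho$. Transforming it gives $\hat a_i(\zeta)=O((\zeta-\rho)^{-d})$ as $\zeta\downarrow\rho$, for some $d$. Now use $a_i(t)\le\zeta^{t+1}\hat a_i(\zeta)$. If $\rho=0$, then $a_U$ is eventually zero and we stop. Otherwise $\zeta=\rho(1+1/t)$ gives $a_U=O(t^d\rho^t)$. Take $\rho_{\nu+1}=\rho$ and $d_{\nu+1}=d$. The definition of $\rho$ gives $R_{\nu+1}\ne U$.

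The sets shrink at each step, so the process ends.

(ii) By Lemma 1(ii), choose solutions $b^\nu=O(t^D\rho_\nu^t)$ agreeing with $a$ on $U_\nu$, with $b^1=a$ and $b^{J+1}$ eventually zero. The difference $b^\nu-b^{\nu+1}$ solves $Hy=0$ together with $y_{U_{\nu+1}}=0$.

In Smith coordinates for this enlarged system, each component is either free or obeys a scalar recurrence. Extend the free components by zero to negative times. From the other components keep the terms whose bases have modulus $\rho_\nu$, and extend them by their formulas. Transforming back gives $a^\nu$. What remains is an LRS solution, zero on $U_{\nu+1}$, whose bases have smaller modulus. Let $a^0$ be $b^{J+1}$ plus these remainders. $\|$

## II. THE BOUNDARY TERM AT INFINITY

A duality argument over an infinite horizon leaves a boundary term. This section shows that the term can be evaluated on LRS solutions alone. The key is that the state is finite dimensional.

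**Lemma 4:**

If a square matrix $M$ has rank at most $r$, then $\min_t|M_{tt}|$ is at most $r(r+1)$ times the mean absolute value of its entries.

**Proof:**

Choose $r+1$ indices independently and uniformly. The corresponding principal matrix is singular, so it is not strictly diagonally dominant. Hence $\min_t|M_{tt}|$ is at most the sum of the absolute values of its $r(r+1)$ off diagonal entries. Take expectations. $\|$

Fix an ultrafilter on $(0,1)$ converging to 0. Let LIM be its limit on real functions of $\varepsilon$ that are bounded near 0. Extend LIM linearly to all real functions so that $\operatorname{LIM}\varepsilon^{-l}=0$ for $l=1,2,\dots$, and then to complex functions. For $|\omega|=1$ define

$$\operatorname{Res}_\omega G\triangleq\operatorname{LIM}\ \varepsilon\omega\,G(\omega(1+\varepsilon)).$$

For rational $G$ this is the ordinary residue. For a bounded sequence $y$, the *mean at frequency* $\omega$ is

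$$\bar y(\omega)\triangleq\operatorname{Res}_\omega\hat y=\operatorname{LIM}\ \varepsilon\sum_ty(t)\omega^{-t}(1+\varepsilon)^{-t-1}.$$

A bounded LRS equals $\sum_\omega\bar y(\omega)\omega^t+O(\theta^t)$.

Let $\ell(y)$ be a linear function of $y(0),\dots,y(T_0-1)$, and let $\lambda(t)\ge0$ be row vectors. When the series converges absolutely, the *boundary term* is

$$[y]\triangleq\ell(y)-\sum_{t\ge0}\lambda(t)y(t).$$

**Lemma 5:**

Let weights be given on all coordinates. Let $c$ be a real solution on $\mathbb Z$, of polynomial growth in both directions, with $c_R=0$. Assume:

(a) For $i\in P\cup N$, $c_i$ has order $k_i$ on $t\ge0$, and $\lambda_i$ has order $-k_i-1$.

(b) For $i\in P\cup N$, either $\lambda_i$ or the negative part of $c_i$ has order $-\infty$.

(c) For each $t\ge T_0$ there is a row $\pi(t)$ with $\ell(y)-\sum_{r<t}\lambda(r)y(r)=\pi(t)y(t)$ for all shifts $y=z^hc$, $h\in\mathbb Z$.

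Then $p_\omega(t)\triangleq\operatorname{Res}_\omega(\zeta^t\hat c(\zeta))$ is a solution vanishing on $N\cup R$, and

$$p_{\omega,i}(t)=\omega^t\sum_{l=0}^{k_i}\binom tl\operatorname{LIM}\ \varepsilon^{l+1}\sum_{r\ge0}c_i(r)\omega^{-r}(1+\varepsilon)^{-r-1},\qquad i\in P.\tag{1}$$

The series for $[c]$ converges absolutely, only finitely many $[p_\omega]$ are nonzero, and

$$[c]=\sum_{|\omega|=1}[p_\omega].\tag{2}$$

**Proof:**

Since $H\hat c$ is a polynomial, $p_\omega$ is a solution. At $\zeta=\omega(1+\varepsilon)$, the transform $\hat c_i$ is bounded on $N$ and is $O(\varepsilon^{-k_i-1})$ on $P$. Expanding $(1+\varepsilon)^t$ gives the stated form of $p_\omega$. We prove (2) in three steps.

*Step 1: uniform convergence.* Let $T\ge T_0$ and $|h|\le T/2$. For $T\le t,t'<2T$, assumption (c) gives

$$M_{tt'}\triangleq\sum_{r=0}^{3T-1}\lambda(t+r)c(t'+h+r)=\pi(t)c(t'+h)-\pi(t+3T)c(t'+h+3T).$$

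The right side shows that $M$ has rank at most $2m$. The sum shows that its mean absolute entry is at most $3X(T)$, where

$$X(T)\triangleq\frac1T\sum_i\Big(\sum_{T\le t<5T}\lambda_i(t)\Big)\Big(\sum_{T/2\le t<6T}|c_i(t)|\Big).$$

By Lemma 4, some diagonal entry has absolute value at most $KX(T)$. That entry is a sum of terms $\lambda_i(t)c_i(t+h)$ over an interval containing $[2T,4T)$. By (b), its negative terms total $O(\theta^T)$. Therefore

$$\sum_{2T\le t<4T}\sum_i\lambda_i(t)|c_i(t+h)|\le KX(T)+K\theta^T.$$

By (a), coordinate $i$ contributes to $X(T)$ at most $K\sum_{T\le t<5T}t^{k_i}\lambda_i(t)$ if $i\in P$, and at most $K\sum_{T/2\le t<6T}t^{-k_i-1}|c_i(t)|$ if $i\in N$. Both bounds are summable over powers of two. It follows that

$$\sup_{|h|\le T/8}\ \sum_{t\ge T}\sum_i\lambda_i(t)|c_i(t+h)|\longrightarrow0\qquad(T\to\infty).\tag{3}$$

*Step 2: a recurrence.* By (3), $F(h)\triangleq[z^hc]$ is defined for all $h\in\mathbb Z$, and its absolute series has polynomial growth in $|h|$. By (c),

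$$F(h-h')=\lim_{t\to\infty}\pi(t+h')c(t+h).$$

So the matrix $(F(h-h'))$ has rank at most $m$, and $F$ obeys a linear recurrence on $\mathbb Z$. Polynomial growth in both directions forces all its bases to have modulus one. Hence $F(0)=\sum_{|\omega|=1}\operatorname{Res}_\omega\hat F$, a finite sum.

*Step 3: the residues.* It remains to show that $\operatorname{Res}_\omega\hat F=[p_\omega]$. The term $\ell(z^hc)$ contributes $\ell(p_\omega)$. With $\zeta=\omega(1+\varepsilon)$, we must therefore prove for each $i$ that

$$\operatorname{LIM}\ \varepsilon\omega\sum_{t,h\ge0}\lambda_i(t)c_i(t+h)\zeta^{-h-1}=\sum_t\lambda_i(t)p_{\omega,i}(t).\tag{4}$$

Put $T=\lceil1/\varepsilon\rceil$ and $k=k_i$. By (3), the terms with $t\ge\max(T,8h)$ contribute $o(1)$. For the other terms, $r=t+h\le T+9h$, so $|\zeta|^{-h}\le K(1+\varepsilon)^{-r/9}$.

Let $i\in N$. Since $\sum_{t\le r}\lambda_i(t)=O((1+r)^{-k})$, the other terms total at most

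$$K\sum_r(1+r)^{-k-1}|c_i(r)|\cdot\varepsilon(1+r)(1+\varepsilon)^{-r/9}.$$

This tends to zero by dominated convergence. Both sides of (4) vanish.

Let $i\in P$. The remaining terms with $t\ge T$ total at most

$$K\varepsilon\sum_{t\ge T}\lambda_i(t)\sum_r|c_i(r)|(1+\varepsilon)^{-r/9}=\varepsilon\cdot o(T^{-k})\cdot O(T^{k+1})=o(1).$$

For $t<T$, we have

$$\varepsilon\omega\sum_hc_i(t+h)\zeta^{-h-1}=\varepsilon\omega\Big(\zeta^t\hat c_i(\zeta)-\sum_{r<t}c_i(r)\zeta^{t-r-1}\Big)=\omega^{t+1}\sum_{l\le k}\binom tl\varepsilon^{l+1}\hat c_i(\zeta)+O(\varepsilon t^{k+1}).$$

The errors contribute $O(\sum_{t<T}\lambda_i(t)t^k\cdot\varepsilon t)=o(1)$, by dominated convergence. Extending the sum of the main terms to all $t$ changes it by $O(\sum_{t\ge T}\lambda_i(t)t^k)=o(1)$. What is left is a fixed linear combination of the $k+1$ functions $\varepsilon^{l+1}\omega\hat c_i(\zeta)$. Applying LIM and using (1) gives (4). $\|$

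## III. APPROXIMATION BY TAME PLANS

We now combine Sections I and II with a separation argument.

We use the classical Bochner–Fejér weights. For a finite subset $G$ of the unit circle, put $\Phi(\omega)=|G\cap\omega G|/|G|$. Then $\Phi$ has finite support, $\Phi(1)=1$, $\Phi(\omega^{-1})=\Phi(\omega)$, and

$$\sum_\omega\Phi(\omega)\omega^t=\frac1{|G|}\Big|\sum_{\omega\in G}\omega^t\Big|^2\ge0.\tag{1}$$

More generally, $\sum_\omega\Phi(\omega)w(\omega)\omega^t\ge0$ whenever $w$ is *positive definite*, meaning that all finite matrices $(w(\omega/\omega'))$ are positive semidefinite. A finitely generated subgroup of the circle is the product of a finite group and a lattice. Taking $G$ to be the finite group times a large box makes $\Phi$ tend to 1 pointwise on the subgroup.

We also use the M. Riesz extension theorem. Suppose a real vector space is the sum of a subspace and a convex cone. Then a linear functional on the subspace that is nonnegative on their intersection extends to one that is nonnegative on the cone.

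**Theorem 1:**

Let $\Gamma$ be a bounded polytope, $a$ a plan, $T_0\ge1$, and $\Omega$ a finite subset of the unit circle. There are tame plans $y$ for which $y(t)$, $t<T_0$, and $\bar y(\omega)$, $\omega\in\Omega$, are simultaneously as close as we please to $a(t)$ and $\bar a(\omega)$.

**Proof:**

The tame nonnegative solutions form a convex cone. It suffices to approximate from this cone and then divide by the size. Suppose that

$$\varphi(y)=\ell(y)+\operatorname{Re}\sum_\Omega\beta_\omega\bar y(\omega)$$

is nonnegative on the cone, where $\ell$ depends on times before $T_0$. By finite dimensional separation, we need only show $\varphi(a)\ge0$.

*Multipliers.* Apply Lemma 3 to $a$. Let $p^\nu$ and $q^{\nu,\varepsilon}$ be the sequences from Lemma 2 at rate $\rho_\nu$. For large $K$ and small $\varepsilon$, the solution

$$\sum_\nu\rho_\nu^t\big(Kp^\nu(t)+q^{\nu,\varepsilon}(t)\big)$$

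is tame and vanishes on $Z$. Its coordinates have size $t^{k_i}\rho_\nu^t$ on $P_\nu$ and $(\rho_\nu(1-\varepsilon))^t$ on $N_\nu$. Let $y^\varepsilon$ be a forward shift of it that is positive outside $Z$ at all times.

Let $\mathcal E$ be the space of real vector LRS $y$, not necessarily solutions, such that $|y_i|\le Ky_i^\varepsilon$ outside $Z$ and $|y_i|\le Ka_i$ on $Z$, for some $K$ and some small $\varepsilon$. Its members are bounded, and $a^0\in\mathcal E$. Let $\mathcal K$ be the cone of its tame nonnegative members.

Any $y\in\mathcal E$ can be moved into $\mathcal K$ by adding a solution $Ka^0+K'y^\varepsilon$. Thus $\varphi$ extends from the solutions in $\mathcal E$ to a functional $\Lambda$ on $\mathcal E$ that is nonnegative on $\mathcal K$. Let $\lambda_i(t)\ge0$ be the value of $\Lambda$ on the unit sequence at $(i,t)$ if that sequence lies in $\mathcal E$, and zero otherwise.

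Replacing an initial segment by zeros keeps a member of $\mathcal K$ in $\mathcal K$. Hence $\sum_t\lambda(t)y(t)\le\Lambda(y)$ on $\mathcal K$, and the series converges absolutely on $\mathcal E$. Every sufficiently late tail of a tame member of $\mathcal E$ lies in $\mathcal K$. Therefore

$$\sum_t\lambda(t)y(t)\le\varphi(y)\qquad\text{for every tame solution }y\in\mathcal E.\tag{2}$$

*The hypotheses of Lemma 5.* Fix $\nu$. We apply the lemma at rate $\rho_\nu$, to $c=\rho_\nu^{-t}a^\nu$ and the multipliers $\rho_\nu^t\lambda(t)$. Coordinates outside $U_\nu$ receive a large positive weight.

Fix a small $\varepsilon_0$ and use (2) with $y^{\varepsilon_0}$. This shows that $\rho_\nu^t\lambda_i(t)$ has order $-k_i-1$ on $P_\nu$ and order $-\infty$ outside $U_\nu$. Next, $\rho_\nu^tq^{\nu,\varepsilon}+Ky^{\varepsilon_0}$ lies in $\mathcal K$ for a $K$ independent of $\varepsilon$, and it is uniformly bounded. So (2) gives

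$$\varepsilon^{-k_i}\sum_t\rho_\nu^t\lambda_i(t)(1-\varepsilon)^t=O(1),\qquad i\in N_\nu.$$

Taking $\varepsilon=1/T$ gives order $-k_i-1$ on $N_\nu$. Together with Lemma 2(i), Lemma 3(ii) and $a\ge0$, this proves (a) and (b).

For (c), let $y$ be a solution vanishing on $Z$, with $y(t)=0$ at some $t\ge T_0$. Since $H$ has degree one, replacing all later terms by zero leaves a solution, and this solution lies in $\mathcal E$. On it $\varphi=\Lambda$, so $\ell(y)=\sum_{r<t}\lambda(r)y(r)$. Hence, on solutions vanishing on $Z$, the difference of these two expressions depends only on $y(t)$. This is (c).

Let $p_\omega^\nu$ be the solutions from Lemma 5, multiplied back by $\rho_\nu^t$. We obtain

$$[a]=[a^0]+\sum_\nu\sum_\omega[p_\omega^\nu],\tag{3}$$

with finitely many nonzero terms.

*Positivity.* For $\kappa>0$ and a fixed small $\varepsilon_1$, consider the real solution

$$y=a^0+\sum_\nu\sum_\omega\Phi(\omega)p_\omega^\nu+\kappa y^{\varepsilon_1}\in\mathcal E.$$

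Let $i\in P_\nu$. By equation (1) of Section II, the factor multiplying $\binom t{k_i}\rho_\nu^t$ in $\sum_\omega\Phi(\omega)p^\nu_{\omega,i}(t)$ is

$$\operatorname{LIM}\ \varepsilon^{k_i+1}\sum_r\rho_\nu^{-r}a_i^\nu(r)(1+\varepsilon)^{-r-1}\sum_\omega\Phi(\omega)\omega^{t-r}.$$

Replacing $a_i^\nu$ by $a_i$ does not change this limit, so it is nonnegative by (1). Outside $Z$, all other contributions from $a^0$ and the $p_\omega^\nu$ are $o(y_i^{\varepsilon_1})$. On $Z$, $y$ is eventually zero. Thus $y$ is tame, and (2) says

$$[y]+\operatorname{Re}\sum_\Omega\beta_\omega\bar y(\omega)\ge0.$$

Only the rate $\rho_1=1$ contributes to the means, so $\bar y(\omega)=\Phi(\omega)\bar a(\omega)+O(\kappa)$. Let $\kappa\to0$. Then let $\Phi\to1$ on $\Omega$ and on the frequencies occurring in (3). We get $[a]+\operatorname{Re}\sum_\Omega\beta_\omega\bar a(\omega)\ge0$. Therefore $\varphi(a)\ge\sum_t\lambda(t)a(t)\ge0$. $\|$

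On the relative interior the start can be matched exactly.

**Theorem 2:**

Let $\Gamma$ be a bounded polytope and $x\in\operatorname{ri}C^\infty$. Then a tame plan starts at $x$. The infima defining $W(x)$ and $V(x)$ are unchanged when restricted to tame plans.

**Proof:**

The starts of tame plans form a convex set, which is dense in $C^\infty$ by Theorem 1. It therefore contains $\operatorname{ri}C^\infty$.

We use the following *mixing argument*. Suppose LRS plans have starts $x^j\to x$, and fix $0<\sigma<1$. For large $j$ we have $x=(1-\sigma)x^j+\sigma\tilde x^j$ with $\tilde x^j\in\operatorname{ri}C^\infty$. Mixing with a tame plan from $\tilde x^j$ gives a plan from $x$. It changes either cost by $O(\sigma)$, and it preserves tameness.

Now let $a$ be any plan from $x$. Theorem 1 gives tame plans whose starts, discounted costs and means approach those of $a$. An Abel limit point is at most the upper Cesàro limit, so the cost of $\bar a(1)$ is at most the average cost of $a$. Mix, and let $\sigma\to0$. $\|$

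## IV. COMPUTATION: FEASIBILITY, DISCOUNTED COST AND AVERAGE COST

In this section all data are rational. We use Tarski's theorem [14]: first order statements about real numbers with algebraic coefficients are decidable, and a true existential statement has a computable algebraic witness. The positivity test below follows the method of Ouaknine and Worrell [12].

**Lemma 6:**

One can effectively list semialgebraic families of plans whose union is the set of tame plans. In each family the start and both costs are semialgebraic functions of the parameters.

**Proof:**

A family fixes a time $t_1\ge1$ and a finite form $y(t)=\sum_{j,l}c_{jl}t^l\zeta_j^t$ for $t\ge t_1$. The parameters are the earlier terms, the coefficients, and distinct bases with $0<|\zeta_j|\le1$. We require that $y$ be real, solve $Hy=0$, have size one, and be nonnegative before $t_1$. These are finitely many semialgebraic conditions.

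For each coordinate the family either makes all coefficients zero, or specifies a degree $k$, a set $I$ of bases of common modulus $\rho$, and finitely many multiplicative relations among the numbers $\zeta_j/\rho$, $j\in I$. In the second case we require, for some $\kappa>0$:

1. $\operatorname{Re}\sum_Ic_{jk}w_j\ge2\kappa$ for all unit complex numbers $w_j$ that satisfy the specified relations.
2. Every other nonzero term has $(1+1/t_1)^{\max(l-k,0)}|\zeta_j|\le\rho$.
3. The sum of $|c_{jl}|t_1^{l-k}(|\zeta_j|/\rho)^{t_1}$ over those other terms is at most $\kappa$.

Condition 2 makes the bound in condition 3 persist after $t_1$. So these conditions describe tame plans.

Conversely, in a tame coordinate the dominant trigonometric polynomial has a positive lower limit, and the other terms are negligible. The multiplicative relations among its frequencies form a finitely generated group. By Kronecker's theorem, every tail of the sequence $((\zeta_j/\rho)^t)_{j\in I}$ is dense in the set of tuples of unit complex numbers satisfying those relations. Hence the conditions hold for large $t_1$. $\|$

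Averaging a plan shows that $C^\infty$ is nonempty exactly when $\Gamma$ contains a pair $(x,x)$; compare [8, Theorem 2]. A linear program decides this, and we now assume it.

**Theorem 3:**

Given a rational bounded polytope $\Gamma$ with $C^\infty$ nonempty, and a rational $\kappa>0$, there are algorithms for the following tasks.

(i) Find $t$ such that $C^t$ is within Hausdorff distance $\kappa$ of $C^\infty$.

(ii) Decide whether $x\in C^\infty$, for rational $x$ not on the relative boundary of $C^\infty$.

(iii) For rational $g$, $\alpha$ and $x\in\operatorname{ri}C^\infty$, compute $W(x)$ within $\kappa$, and find a tame plan from $x$, with algebraic parameters, of cost at most $W(x)+\kappa$.

**Proof:**

Let $I_j\subseteq C^\infty$ be the set of starts in the first $j$ families. By Theorem 1 and compactness, $I_j$ converges to $C^\infty$ in Hausdorff distance. So does the decreasing sequence $C^j$.

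For (i), test for $j=1,2,\dots$ whether every point of $C^j$ is within $\kappa$ of $I_j$. For (ii), test whether $x\in I_j$ or $x\notin C^j$. Theorem 2 guarantees termination.

For (iii), minimize the cost of the first $j$ periods over paths of length $j$ from $x$, and subtract a bound $K\alpha^j$ on the tail. These lower bounds converge to $W(x)$ by compactness. Stop when one of the first $j$ families contains a plan from $x$ whose cost is within $\kappa$ of the bound. This happens by Theorem 2. $\|$

The average cost needs a different lower bound, since it is not approximately determined by any initial segment of a plan. We must describe how far the mean can drift after a late time.

Use the weights of Lemma 2 at rate one, with all coordinates and $d=0$. Thus $k_i=0$ on $P$, and the means of a plan vanish outside $P$. Let $\mathbb G$ be the countable group of algebraic numbers of modulus one. Put

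$$m_T(\omega)\triangleq\frac1T\sum_{t<T}\omega^{-t}a_P(t).$$

**Lemma 7:**

There are computable constants $M$ and $K_\omega$, $\omega\in\mathbb G$, with the following property. For every plan $a$ and every $T\ge1$, there are positive definite functions $w_i^T$, $i\in N$, with $w_i^T(1)\le M$, such that $\xi=\bar a_P$ satisfies

$$\operatorname{dist}\Big(\big(m_T(\omega)-\xi(\omega),\ w^T(\omega)\big),\ L_\omega\Big)\le K_\omega/T\qquad(\omega\in\mathbb G).\tag{1}$$

**Proof:**

Put $b_i=\eta_\omega^{k_i}a_i$ and $w_i^T(\omega)=T^{-1}\sum_{t<T}\omega^{-t}b_i(t)$. This is a combination of the characters $\omega^{-r}$ with nonnegative coefficients independent of $\omega$. It is therefore positive definite. Statement (4) of Section I bounds it.

Let $\beta$ annihilate $L_\omega$. The bracket in Lemma 1(i) has the form $\sum\beta_ib_i+\eta_\omega e$, and the same statement gives a computable bound on $e$. The bracket is bounded and is killed by a power of $\eta_\omega$, so it equals $\chi\omega^t$ for a constant $\chi$. Since $b_i\to0$ on $N$, taking means at $\omega$ gives $\chi=\sum_P\beta_i\bar a_i(\omega)$.

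Multiply the bracket by $\omega^{-t}$ and average over $t<T$. The contribution of $\eta_\omega e$ telescopes and is at most $2\sup|e|/T$ in absolute value. Letting $\beta$ run over a basis of the annihilator gives (1). All the linear algebra involved is over algebraic numbers. $\|$

**Theorem 4:**

Let the bounded polytope $\Gamma$, the vector $g$, the point $x\in\operatorname{ri}C^\infty$ and a positive tolerance be rational. An algorithm computes $V(x)$ within the tolerance. It also finds a tame plan from $x$, with algebraic parameters, whose average cost is within the tolerance of $V(x)$.

**Proof:**

Enlarge $M$ so that it bounds all plans. Consider a program whose variables are a plan $a$ from $x$ and positive definite functions $\xi_i$ ($i\in P$) and $w_i^T$ ($i\in N$, $T\ge1$) on $\mathbb G$, all bounded by $M$. Extend $\xi$ by zero outside $P$. Impose (1) for all $T$, together with $H(\omega)\xi(\omega)=0$ and $\xi_0(1)=1$. Minimize the cost of the state part of $\xi(1)$, and call the minimum $V_\infty$. Lemma 7 gives $V_\infty\le V(x)$.

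The program has countably many variables, each in a compact set. Its constraints can be listed effectively, and each is closed, semialgebraic, and involves finitely many variables. The minimum $V_j$ under the first $j$ constraints is therefore computable, and $V_j\uparrow V_\infty$ by compactness. Once we show $V(x)\le V_\infty$, the stopping rule of Theorem 3(iii) applies.

Take a feasible point of the program. Average (1) over $T\ge1$ with the probability weights $\varepsilon^2T(1+\varepsilon)^{-T-1}$, and apply LIM. This gives positive definite functions $w_i$ with

$$\big(\bar a_P(\omega)-\xi(\omega),\ w(\omega)\big)\in L_\omega\qquad(\omega\in\mathbb G).\tag{2}$$

We shall construct plans that start near $x$ and drift slowly to a mean near $\xi(1)$.

Let $\Omega\subset\mathbb G$ consist of 1 and the finitely many points of the circle where the columns of $H$ indexed by $P$ fall below their generic rank. At any other point $\omega$ of the circle, a null vector $d$ of these columns extends by Cramer's rule to a rational solution supported on $P$. Hence $(d,0)\in L_\omega$.

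Fix $\kappa>0$. Theorem 1 gives a tame plan $y$ with $|y(0)-a(0)|\le\kappa$ and $\sum_\Omega|\bar y-\bar a|\le\kappa$. Choose $\Phi$, supported in $\mathbb G$, with $\sum_\Omega|\bar y-\Phi\bar a|\le2\kappa$. Products with $\Phi$ are taken to be zero outside its support. Define

$$d=\Phi\cdot(\bar a-\xi)\ \text{ on }\Omega,\qquad d=\bar y-\Phi\xi\ \text{ elsewhere on the circle}.$$

By (2) and the preceding paragraph, $(d(\omega),\Phi(\omega)w(\omega))$ is the leading vector of a rational solution $v_\omega$ admissible at $\omega$. We may take $v_\omega=0$ for all but finitely many $\omega$. The sequence $\Delta(t)=\sum_\omega d(\omega)\omega^t$ is a real solution, and so is

$$Y(t)=y(t)-\Delta(t)+\operatorname{Re}\sum_\omega v_\omega(\omega(1-\varepsilon))\,\omega^t(1-\varepsilon)^t.$$

We bound $Y$ below on each class of coordinates. On $R$, $Y=y\ge0$. On $N$,

$$Y_i(t)=y_i(t)+\varepsilon^{-k_i}(1-\varepsilon)^t\Big(\sum_\omega\Phi(\omega)w_i(\omega)\omega^t+O(\varepsilon)\Big),$$

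and the sum is nonnegative. On $P$,

$$Y=(1-\varepsilon)^ty+\big(1-(1-\varepsilon)^t\big)(y-\Delta)+O(\varepsilon),$$

$$y-\Delta=\sum_\omega\Phi(\omega)\xi(\omega)\omega^t+\sum_\Omega(\bar y-\Phi\bar a)(\omega)\,\omega^t+O(\theta^t).$$

The first sum is nonnegative, and $(1-(1-\varepsilon)^t)\theta^t=O(\varepsilon)$ uniformly in $t$. Hence $Y_i\ge-2\kappa-O(\varepsilon)$ on $P$.

Take $p$ and $q^\varepsilon$ from Lemma 2. Here $p$ is constant and $q^\varepsilon$ is uniformly bounded. Fix $K$ with $Kp_i\ge|q_i^\varepsilon|+3$ on $P$. For small $\varepsilon$, the solution $Y+\kappa(q^\varepsilon+Kp)$ is nonnegative. Its initial value is $a(0)+O(\kappa)$, and its mean is $\bar y(1)-d(1)+O(\kappa)=\xi(1)+O(\kappa)$.

Divide by the size and let $\kappa\to0$. The mixing argument of Theorem 2 shows that $V(x)$ is at most the cost of $\xi(1)$. $\|$

## V. THE CONJECTURE AND A THREE RANK EXAMPLE

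We return to the manpower model. An *equilibrium* is a vector $y\ge0$ with $yf=1$ and $y\ge yQ$. Every limit point of the time averages of a plan is an equilibrium in $C$. Hence $V\ge g^*$, where $g^*$ is the least cost of an equilibrium in $C$. This is the bound of [8].

**Theorem 5:**

(i) If $C$ contains an equilibrium $y^\circ$ that appoints in every rank, that is, $y^\circ>y^\circ Q$, then $V=g^*$ on $\operatorname{ri}C^\infty$.

(ii) Without that hypothesis $V$ need not be constant on $\operatorname{ri}C^\infty$, even with three ranks and one restriction.

**Proof:**

(i) Let $y^*$ be a cheapest equilibrium in $C$. For small $\sigma>0$ write $x=(1-\sigma)x'+\sigma y^\circ$ with $x'\in C^\infty$, and take a plan $x'(t)$ from $x'$. With $\chi(t)=\max(1-t/T,0)$, consider

$$(1-\sigma)\big[\chi(t)x'(t)+(1-\chi(t))y^*\big]+\sigma y^\circ.$$

This sequence starts at $x$ and stays in $C$. Its appointments are at least $\sigma(y^\circ-y^\circ Q)-O(1/T)$, so it is a plan for large $T$. Its average cost is $g^*+O(\sigma)$.

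(ii) Take the faculty data of [8, Section V]: constant head count, support costs $(20,28,34)$, appointment costs $(2,2,2)$, and

$$Q=\begin{bmatrix}.71&.12&0\\0&.8&.1\\0&0&.93\end{bmatrix}.$$

Then $g=(20.34,\ 28.2,\ 34.14)^{\mathsf T}$. Add the single restriction $7x_3\le10x_2$. Every plan satisfies

$$x_3(t+1)\ge.1x_2(t)+.93x_3(t)\ge x_3(t),$$

so the share of full professors can never fall. The equilibria in $C$ are

$$y(s)=(1-1.7s,\ .7s,\ s),\qquad15/43\le s\le10/17,$$

with cost $20.34+19.302s$.

Put $s(x)=.1x_2+.93x_3$. Every plan from $x$ has $x_3(t)\ge s(x)$ for $t\ge1$, so $V(x)\ge20.34+19.302\,s(x)$. At the initial distribution $x=(.3,.3,.4)$ of [8], we have $s(x)=.402$ and

$$xQ=(.213,\ .276,\ .402),\qquad y(s(x))=(.3166,\ .2814,\ .402).$$

The third coordinates agree for every $x$, and the other two inequalities are strict. So every nearby distribution of size one can move to $y(s(x))$ in one period and stay there. This neighborhood lies in $\operatorname{ri}C^\infty$, and on it

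$$V(x)=20.34+19.302\,(.1x_2+.93x_3),$$

which is not constant. $\|$

At $(.3,.3,.4)$ the optimal cost is about $28.10$, while $g^*$ is about $27.07$. Also $V(y(s))>g^*$ for every $s>15/43$. Thus the tightness assertion of [8, Theorem 4(iii)] needs a hypothesis such as the one in part (i).

We close with the scope and limits of the results. The manpower model is as general as the polytope model. To see this, scale $\Gamma$ into the unit cube. For each coordinate use two junior ranks holding $x_i(t+1)$ and $1-x_i(t+1)$, and two senior ranks holding $x_i(t)/2$ and $(1-x_i(t))/2$. Each period, half of each junior rank moves to its senior partner and everyone else leaves. Let $C$ fix the pair totals and impose $\Gamma$. No senior appointment is then possible, and the plans of the two systems correspond exactly.

The relative interior cannot be dropped from Theorem 2. Let $\Theta$ be the rotation through an angle $\psi$ with $\cos\psi=3/5$, and consider

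$$x(t+1)=2x(t)\Theta-(u(t),0),\qquad|u(t)|\le1,\qquad x(t)\in[-1,1]^2.$$

Each admissible control sequence determines exactly one plan, and $x_1(0)=\sum_t2^{-t-1}u(t)\cos((t+1)\psi)$. The point of $C^\infty$ with the largest first coordinate therefore forces $u(t)=\operatorname{sign}\cos((t+1)\psi)$. Since $\psi/\pi$ is irrational, this sequence is not eventually periodic. An LRS with finitely many values is eventually periodic [7], so no LRS plan starts there.

Finally, the recurrence in a computed plan depends on the start and the tolerance, and we have no bound on its length or on the search time. The cost algorithms do not test whether $x\in\operatorname{ri}C^\infty$. That hypothesis is used only for termination, and any answer they return is correct.
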